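\documentclass{amsart}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\zs}{\mathrm{zs}}
\newcommand{\co}{\mathrm{co}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Smooth fit and stopping boundaries with controlled jumps]{Smooth fit and stopping boundaries in controller-stopper games with controlled jumps}
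\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discounted infinite-horizon controller-stopper games in $\R^d$ with smooth bounded data. The state moves only by jumps, and the controller picks its L\'evy measure from an arbitrary state-independent family of symmetric measures comparable to $|y|^{-d-2s}dy$, $0<s<1$. The equation of the zero-sum game is a nonlocal obstacle problem that is neither convex nor concave, so the semiconvexity estimate behind the existing regularity theory is unavailable. We prove that the value is a classical solution of class $C^{\max(1,2s)+\alpha}$; in particular, smooth fit holds. When the L\'evy measures are stable, we obtain the optimal regularity $C^{1+s}$ wherever the controller's optimal measure is unique or nearly unique. In that region every point of the stopping boundary is either degenerate or has a neighborhood in which the boundary is a $C^{1,\gamma}$ hypersurface. Both results also hold for the cooperative game. Finally, for $s\le 1/6$ and any $\kappa>1$, we construct a one-dimensional zero-sum game with non-stable measures whose value is not $C^\kappa$ at the stopping boundary.
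\end{abstract}

\maketitle

\section{Introduction}

In a controller-stopper game one agent steers a state process and another decides when to collect a reward. Maitra and Sudderth \cite{MS} studied the zero-sum version in discrete time. Karatzas and Sudderth \cite{KS} solved it for a diffusion on an interval, where the value and a saddle point can be written down. In higher dimensions much of the work has concerned the existence and characterization of the value; see \cite{KZ} for controlled drift, \cite{BH,NZ} for controlled volatility, and \cite{Per} for recent results on feedback stopping rules. Bayraktar and Li \cite{BL} let the controller act on the jumps as well. Assuming a comparison principle, they identified the value functions of the zero-sum and cooperative games as the unique viscosity solutions of their Hamilton-Jacobi-Bellman (HJB) equations. Such a characterization does not say whether the value is differentiable, whether the Hamiltonian can be evaluated on it to produce a feedback control, or what the stopping region looks like.

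We address these questions for perpetual games that are driven by controlled jumps alone. The data $f$ and $g$ are smooth and bounded. Each control $a$ selects the generator $L_a$ of a symmetric L\'evy process whose L\'evy measure is comparable to $|y|^{-d-2s}dy$. The HJB equation of the zero-sum game is
\begin{equation}\label{eq:intro}
\min\Big\{u-g,\;u-\inf_{a\in U}\big[L_au+f(\cdot,a)\big]\Big\}=0\quad\text{in }\R^d.
\end{equation}
We show that, for any control set $U$, the value is a classical solution of class $C^{\max(1,2s)+\alpha}$. Suppose next that the L\'evy measures are stable, and consider the open set where those that are optimal in \eqref{eq:intro} are sufficiently close to one another. This set is all of $\R^d$ when the control set is compact and convex and the cost is strictly convex and lower semicontinuous. In this set $u$ is locally $C^{1+s}$, and at each of its points $x$ on the stopping boundary
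\[
(u-g)(y)=c\,\big((y-x)\cdot n\big)_+^{1+s}+O\big(|y-x|^{1+s+\gamma}\big),\qquad c\ge0,\quad |n|=1.
\]
Near the points with $c>0$ the boundary is a $C^{1,\gamma}$ hypersurface. The exponent $1+s$ does need some additional hypothesis. For $d=1$ and $s\le1/6$ we exhibit games with non-stable measures in which $u-g$ is of order $|x|^\kappa$ along a sequence tending to the boundary point $0$, for any prescribed $\kappa\in(1,1+s)$.

Without a controller, \eqref{eq:intro} is the obstacle problem for a linear operator. For the fractional Laplacian its regularity theory is due to \cite{Si07,CSS}. For more general operators it is due to \cite{CRS,FRS,RW}; in particular, \cite{RW} gives $C^{1+s}$ regularity for a single kernel that need not be stable. The loss of regularity in our example is therefore caused by the controller. Caffarelli, Ros-Oton and Serra \cite{CRS} also treat suprema of stable operators, which correspond to the cooperative game, and theirs is the work closest to ours. These papers start from the semiconvexity of the solution, which holds because the value is a supremum over all decisions; local semiconvexity estimates are proved in \cite{RTW}. That argument breaks down when the controller opposes the stopper, and we know of no earlier regularity theory for \eqref{eq:intro}. Our results also add to the cooperative case. There, \cite[Theorem 1.3]{CRS} leaves room for boundary points at which $u-g$ decays more slowly than $|y-x|^{1+s}$. In our setting this cannot happen where the optimal measure is unique.

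Three arguments take the place of semiconvexity. First, the sign of $u-g$ alone forces each directional derivative to stay away from its maximum on a set of positive density. This suffices for the gradient iteration of \cite[Lemma 2.3]{CRS}, which uses the growth lemma of \cite{Si06}. Second, we compare the equation at two well-chosen points and bound the contribution of all scales below $r$ by that of the scales above $r$. The resulting hole-filling inequality takes us past the order $2s$, first at the stopping boundary and then everywhere. The last step is related to the nonlocal Evans-Krylov theorem \cite{CS11,Se}, which we do not use. Third, a semigroup estimate in $L^1$ shows that blow-ups are convex. For differentiable kernels, convexity of blow-ups was obtained in \cite{RTW} by the Bernstein technique; our kernels are only measurable. From convex blow-ups onward we follow the scheme of \cite{CRS}, with a choice of scale taken from \cite{FRS} and the boundary estimates of \cite{RS17,RS19}.

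Section~\ref{sec:setup} defines the two games. Sections~\ref{sec:hjb} and~\ref{sec:blowup} contain the estimates for the HJB equation and the study of blow-ups. They are applied to the zero-sum game in Section~\ref{sec:zs} and to the cooperative game in Section~\ref{sec:co}. Our main results are Theorems~\ref{thm:classical}, \ref{thm:boundary}, \ref{thm:example} and~\ref{thm:co}. Appendix A proves three auxiliary lemmas, and Appendix B states the regularity theorems that we quote.

\medskip
\noindent\textbf{Notation.} $B_r(x)$ is an open ball and $B_r=B_r(0)$. We write
\[
\Delta_h\vp=\vp(\cdot+h)-\vp,\qquad \delta\vp(x,y)=\vp(x+y)+\vp(x-y)-2\vp(x),\qquad m(dy)=|y|^{-d-2s}dy.
\]
For $1<\kappa<2$, $C^\kappa$ means $C^{1,\kappa-1}$. The subscript $b$ indicates that the norm over $\R^d$ is finite. A constant is \emph{universal} if it depends only on $d$, $s$ and the bounds $\lambda,\Lambda$ below. Unless we say otherwise, $C$ and $c$ are positive universal constants that may change from line to line.

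\section{Setting up the Controller-Stopper Problems}\label{sec:setup}

Fix $d\ge1$, $s\in(0,1)$ and $0<\lambda\le\Lambda$. A \emph{kernel} is an even Borel function $k:\R^d\to[\lambda,\Lambda]$. It is \emph{stable} if it is homogeneous of degree zero. For a kernel $k$ and a set $\Kc$ of kernels, let
\[
L_k\vp(x)=\int_{\R^d}\delta\vp(x,y)k(y)\,m(dy),\qquad M_\Kc\vp=\sup_{k\in\Kc}L_k\vp .
\]
We write $M$ for the supremum over all kernels and $M_*$ for the supremum over the stable ones. The stable kernels form a compact metrizable set in the weak-$*$ topology of $L^\infty(\mathbb S^{d-1})$. Diameters of sets of stable kernels refer to one fixed metric for this topology.

Let $U$ be a nonempty measurable space. To each $a\in U$ we attach a kernel $k_a$ and a running cost $f(\cdot,a)$, and we put $L_a=L_{k_a}$. The reward is $g$. The following assumption is in force throughout.

\begin{assumption}\label{as:data}
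$A_0:=\|g\|_{C^3_b}+\sup_{a\in U}\|f(\cdot,a)\|_{C^2_b}<\infty$. The maps $a\mapsto f(x,a)$ and $a\mapsto\int\xi k_a\,dm$ are measurable for all $x\in\R^d$ and $\xi\in L^1(m)$.
\end{assumption}

\subsection{The two games and their HJB equations}
Let $X$ be the canonical process on the space of c\`adl\`ag paths $[0,\infty)\to\R^d$, with the right-continuous universal completion of its filtration. Let $\Tc$ be the set of $[0,\infty]$-valued stopping times. As in \cite{NZ}, the stopper thus reacts to the path of the state. A \emph{control} from $x$ consists of a progressively measurable $U$-valued process $\nu$ and a probability $\mathbb P$ under which $X_0=x$ and $\vp(X_t)-\int_0^tL_{\nu_r}\vp(X_r)\,dr$ is a martingale for every $\vp\in C^2_b$. We denote a control simply by $\nu$, and the set of controls from $x$ by $\Uc_x$. Set
\[
J(\nu,\tau)=\mathbb E\Big[\int_0^\tau e^{-t}f(X_t,\nu_t)\,dt+e^{-\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\Big].
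\]
The value functions of the zero-sum and cooperative games are
\[
u_\zs(x)=\inf_{\nu\in\Uc_x}\sup_{\tau\in\Tc}J(\nu,\tau),\qquad u_\co(x)=\sup_{\nu\in\Uc_x}\sup_{\tau\in\Tc}J(\nu,\tau).
\]
Both HJB equations have the form
\begin{equation}\label{eq:hjb}
\min\{u-g,\;u-Hu\}=0\quad\text{in }\R^d .
\end{equation}
Until Section~\ref{sec:co}, $H$ is the zero-sum Hamiltonian $H\vp=\inf_{a}[L_a\vp+f(\cdot,a)]$. A \emph{classical solution} is a function that belongs to $C_b^\kappa$ for some $\kappa>\max(1,2s)$ and satisfies \eqref{eq:hjb} at every point. Given a solution $u$, we write
\[
w=u-g,\qquad \Omega=\{w>0\},\qquad S=\{w=0\},\qquad \Gamma=\partial\Omega .
\]
These sets are the continuation region, the stopping region and the stopping boundary.

\begin{definition}
Let $z$ be continuous, with $|z(x)|\le K(1+|x|^\mu)$ for some $K$ and some $\mu<2s$. An inequality $M_\Kc z\ge F$ or $Hz\ge F$ in an open set $O$ has the following meaning. Suppose that $x\in O$, that $\vp$ is of class $C^\kappa$ for some $\kappa>\max(1,2s)$, and that $x$ maximizes $z-\vp$ over $\overline B_\rho(x)$. Then the inequality holds at $x$ once $\delta z(x,y)$ is replaced by $\delta\vp(x,y)$ for $|y|<\rho$. We call this \emph{testing with $\vp$ and radius $\rho$}. Reverse inequalities are defined with minima.
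\end{definition}

These are viscosity inequalities as in \cite{CS09}, with slightly more test functions. We use two of their standard properties without comment. They pass to locally uniform limits under a common growth bound. If $z$ is multiplied by a continuous cutoff function that equals $1$ on a neighborhood of $\overline O$, they persist, with an error bounded by the tail integral of the discarded part.

\section{Analysis of the HJB Equation}\label{sec:hjb}

In this section we construct a classical solution of \eqref{eq:hjb}. By homogeneity we may assume $A_0\le1$. We approximate the jumps by jumps of finite activity, for which all inequalities can be checked pointwise.

\begin{lemma}\label{lem:exist}
There is a function $u\ge g$ with $|u|\le1$ and $\Lip(u)\le1$ such that, for all $h\in\R^d$,
\begin{align}
&Hu\le u\ \text{ in }\R^d,\qquad Hu\ge u\ \text{ in }\Omega,\label{eq:a}\\
&M\Delta_hw\ge-C|h|\ \text{ in }\Omega-h,\label{eq:b}\\
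&M[\delta u(\cdot,h)]\ge\delta u(\cdot,h)-C|h|^2\ \text{ in }(\Omega-h)\cap(\Omega+h).\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
Define $L_a^\eps$ and $H^\eps$ by integrating only over $|y|\ge\eps$, and let $N=2\Lambda\, m(\R^d\setminus B_\eps)$. Then $N+L_a^\eps$ is convolution with a positive measure of mass $N$. Hence
\[
v\mapsto\max\{g,\,(Nv+H^\eps v)/(N+1)\}
\]
is a contraction of $\{|v|\le1,\ \Lip(v)\le1\}$ in the supremum norm. Its fixed point $u_\eps$ solves \eqref{eq:hjb} pointwise with $H^\eps$ in place of $H$.

Given $x$ and $\eta>0$, choose $a$ with $L_a^\eps u_\eps(x)+f(x,a)\le u_\eps(x)+\eta$. At every point $x'$ with $u_\eps(x')>g(x')$, the same $a$ satisfies $L^\eps_au_\eps(x')+f(x',a)\ge u_\eps(x')$. Taking $x'=x+h$ and using $|L_a^\eps\Delta_hg|\le C|h|$ gives the truncated form of \eqref{eq:b}. Taking $x'=x\pm h$ gives that of \eqref{eq:c}. Any locally uniform limit point $u$ of $u_\eps$ as $\eps\to0$ has the stated properties.
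\end{proof}

\subsection{Smooth fit}
The next estimate is stated locally, because we will also apply it to rescalings of $w$.

\begin{proposition}\label{prop:C1}
There is a universal $\beta>0$ with the following property. Let $v\ge0$ be locally Lipschitz, and suppose that $G(r):=\Lip(v;B_r)$ is $O(r^\mu)$ as $r\to\infty$ for some $\mu<2s$. If $M\Delta_hv\ge-A|h|$ in $B_8\cap\{v(\cdot+h)>0\}$ for all $|h|<1$, then $v\in C^{1+\beta}(B_1)$ and
\[
[\nabla v]_{C^\beta(B_1)}\le C\Big(A+\sum_{i\ge0}2^{-2si}G(2^i)\Big).
\]
\end{proposition}

\begin{proof}
Normalize the expression in parentheses to be $1$. Let $z_h=\chi\,\Delta_hv/|h|$, where $\chi\in C_c(B_8;[0,1])$ equals $1$ on $B_7$. For a universal $C_1$ we have $G(16)\le C_1$, $|z_h|\le C_1$, and $Mz_h\ge-C_1$ in $B_6\cap\{v(\cdot+h)>0\}$.

\textbf{Step 1.} Let $x_0\in B_4$ be a zero of $v$. We claim that, for universal $K\ge C_1$ and $\beta\le s$,
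\begin{equation}\label{eq:decay}
\Lip\big(v;B_{2\cdot4^{-j}}(x_0)\big)\le K4^{-j\beta}\qquad(j\ge0).
\end{equation}
This is clear for $j=0$. Assume it up to $j$, let $r=4^{-j}$ and $0<|h|\le1/16$, and put
\[
\tilde v(x)=\frac{v(x_0+rx)}{Kr^{1+\beta}},\qquad z(x)=\frac{z_{rh}(x_0+rx)}{Kr^\beta}.
\]
Then $\tilde v$ is $1$-Lipschitz in $B_2$, and $z=\Delta_h\tilde v/|h|$ in $B_1$. Moreover,
\[
|z|\le1\ \text{ in }\overline B_1,\qquad |z(x)|\le(4|x|)^\beta\ \text{ for }|x|>1,\qquad Mz\ge-C_1/K\ \text{ in }B_1\cap\{z>0\}.
\]
Let $e=h/|h|$, and let $x'\perp e$ with $|x'|\le1/16$. Since $\tilde v\ge0$ and $\tilde v(0)=0$,
\[
\int_0^{1/2}z(x'-te)\,dt=\frac1{|h|}\int_0^{|h|}\big[\tilde v(x'+te)-\tilde v(x'+te-e/2)\big]dt\le\frac18 .
\]
As $z\ge-1$, the set of $t\in(0,1/2)$ with $z(x'-te)\le1/2$ has measure at least $1/12$. Therefore $|\{z\le1/2\}\cap B_1|\ge c$.

Let $\theta\in(0,1/4)$, and let $\zeta\in C_c^\infty(B_{3/4};[0,1])$ equal $1$ on $B_{1/2}$. Suppose that $z>1-\theta$ somewhere in $B_{1/2}$. Then the maximum of $z+\theta\zeta$ over $\overline B_1$ exceeds $1$, so it is attained at a point of $B_{3/4}\cap\{z>0\}$. On $\{z\le1/2\}$ we have $z+\theta\zeta\le3/4$. Testing with $-\theta\zeta$ and a small radius gives
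\[
-\frac{C_1}K\le C\theta+2\Lambda\int_{|y|\ge1/4}\big((4|y|+4)^\beta-1\big)\,m(dy)-c .
\]
This is false if $\theta$, $\beta$ and $1/K$ are small. We also require $4^{-\beta}\ge1-\theta$ and $\beta\le\beta_0$, where $\beta_0$ comes from Theorem~\ref{q:holder}. Then $z\le4^{-\beta}$ in $B_{1/2}$ for every such $h$, which is \eqref{eq:decay} for $j+1$.

\textbf{Step 2.} For $x\in B_1$, let $r=\min\{1,\dist(x,\{v=0\})\}$. If $r=0$, then $\nabla v(x)=0$ by Step 1. If $r>0$ and $h$ is small, the hypothesis for $h$ and $-h$ gives $M(\pm z_h)\ge-C$ in $B_{r/2}(x)$. By Step 1, $|z_h(y)|\le C(r+|y-x|)^\beta$ for all $y$. After rescaling and cutting off, Theorem~\ref{q:holder} bounds $[z_h]_{C^\beta(B_{r/4}(x))}$ by $C$. Letting $h\to0$, we get $[\nabla v]_{C^\beta(B_{r/4}(x))}\le C$ and $|\nabla v(x)|\le Cr^\beta$. Together these two bounds give the result.
\end{proof}

By \eqref{eq:b}, the proposition applies to all translates of $w$. So $u\in C_b^{1+\beta}$, and $u$ is a classical solution if $2s\le1$.

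\subsection{Beyond the order of the equation}
For a $C^1$ function $v$ with bounded gradient and $j\in\mathbb Z$, set $r_j=2^{-j}$ and
\begin{equation}\label{eq:seq}
G(r)=\sup_{B_r}|\nabla v|,\qquad b_j=r_j^{1-2s}G(r_j),\qquad T_j=\sum_{i\le j}2^{i-j}b_i,\qquad n_j=r_j^{-d-2s}\int_{B_{r_j}}v^+dx .
\end{equation}
Summing a geometric series gives
\begin{equation}\label{eq:nsum}
\sum_{i\ge j}n_i\le C\int_{B_{r_j}}v^+dm .
\end{equation}
For $|x|\le r\le|y|$ we have $|\delta v(x,y)-\delta v(0,y)|\le4rG(2|y|)$. Hence, if $r=r_j$, $|x|\le r$ and $N=8G(2r)/r$,
\begin{equation}\label{eq:tail}
\int_{B_r}2N|y|^2\,m(dy)+\int_{|y|\ge r}|\delta v(x,y)-\delta v(0,y)|\,m(dy)\le CT_j .
\end{equation}

\begin{proposition}\label{prop:growth}
Let $2s>1$. There is a universal $\alpha_1\in(0,2-2s)$ such that $|\nabla w|\le C\dist(\cdot,S)^{2s-1+\alpha_1}$.
\end{proposition}

\begin{proof}
Assume $0\in\Gamma$, and use the notation \eqref{eq:seq} with $v=w$. Then $b_j\le C$ for $j\le0$. By \eqref{eq:a}, the expression $\inf_a[L_aw+F_a]$ is nonpositive in $\R^d$ and nonnegative in $\Omega$. Here the functions $F_a=L_ag+f(\cdot,a)-u$ have a universal Lipschitz constant.

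\textbf{Step 1.} Let $r=r_j\le1$ and $N=8G(2r)/r$. Choose $x_1\in\Omega\cap B_{r/2}$, and let $x$ maximize $w-N|\cdot-x_1|^2$ over $\overline B_{2r}$. The maximum is positive, while outside $B_r$ the function is at most $2rG(2r)-Nr^2/4=0$. Thus $x\in\Omega\cap B_r$.

Test at $x$ with this paraboloid and radius $r$. Test at $0$ with the zero function and radius $\rho<r$. Subtracting the two inequalities and using \eqref{eq:tail}, we find
\begin{equation}\label{eq:twopoint}
\inf_a\int_{B_r\setminus B_\rho}\delta w(0,y)k_a(y)\,m(dy)\le C(T_j+r).
\end{equation}
Since $\delta w(0,y)=w(y)+w(-y)\ge0$, letting $\rho\to0$ gives $\int_{B_{r_j}}w\,dm\le C(T_j+r_j)$.

\textbf{Step 2.} For $i\ge0$, Proposition~\ref{prop:C1} applied to $\tilde w=r_i^{-2s}w(r_i\,\cdot)$ gives $[\nabla\tilde w]_{C^\beta(B_1)}\le C(T_i+r_i)$. Interpolating between $C^{1+\beta}(B_1)$ and $L^1(B_1)$, we obtain
\[
b_i=\sup_{B_1}|\nabla\tilde w|\le\tfrac14(T_i+r_i)+Cn_i .
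\]
Sum this over $j\le i\le J$ and use $\sum_{i=j}^JT_i\le2\sum_{i=j}^Jb_i+2T_j$. By \eqref{eq:nsum} and Step 1,
\[
\sum_{i\ge j}b_i\le C(T_j+r_j)\qquad(j\ge0).
\]
Lemma~\ref{lem:hole} now gives $b_j\le Cr_j^{\alpha_1}$. This holds at every point of $\Gamma$, and $\nabla w$ is bounded and vanishes on $S$. The claim follows.
\end{proof}

\begin{proposition}\label{prop:global}
For every $s\in(0,1)$ there is a universal $\alpha>0$ such that $u$ is a classical solution of \eqref{eq:hjb} and $\|u\|_{C_b^{\max(1,2s)+\alpha}}\le C$.
\end{proposition}

\begin{proof}
Only the case $2s>1$ remains. Put $\kappa=2s+\alpha_1$, so that $w\le C\dist(\cdot,S)^\kappa$.

\textbf{Step 1.} Let $|h|\le1$ and $z=\delta u(\cdot,h)$. If one of the points $x\pm h$ lies in $S$, then
\[
z(x)\le\delta g(x,h)+w(x+h)+w(x-h)\le C|h|^\kappa .
\]
At all other points \eqref{eq:c} holds. The function $\psi(x)=(1+|x|^2)^{s/2}$ satisfies $M\psi\le C$. So at a global maximum point of $z-\eta\psi$ we have $z\le C|h|^\kappa+C\eta$ in both cases. Letting $\eta\to0$ gives $\delta u(\cdot,h)\le C|h|^\kappa$ everywhere. For $|h|>1$ this bound is trivial.

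For fixed $x$, the function $\phi(h)=u(x+h)-u(x)-\nabla u(x)\cdot h$ satisfies $\phi(2h)-2\phi(h)=\delta u(x+h,h)$ and $2^n\phi(2^{-n}h)\to0$. Since $\kappa>1$, iteration yields
\begin{equation}\label{eq:taylor}
u(x+h)\le u(x)+\nabla u(x)\cdot h+C|h|^\kappa .
\end{equation}

\textbf{Step 2.} Assume $0\in\Omega$, and use \eqref{eq:seq} with $v(x)=u(0)+\nabla u(0)\cdot x-u(x)$. By \eqref{eq:taylor}, $v(x)\ge-C|x|^\kappa$, and
\[
\nabla v(x)\cdot h\le v^+(x+h)+Cr^\kappa\qquad(x,h\in B_r).
\]
Integrating over the half ball $\{h\in B_r:\nabla v(x)\cdot h>0\}$ gives
\begin{equation}\label{eq:bn}
b_{i+1}\le Cn_i+Cr_i^{\alpha_1}.
\end{equation}

Next let $r=r_j\le1$ and $N=8G(2r)/r$. The maximum of $v-N|\cdot|^2$ over $\overline B_{2r}$ is attained at some $x\in B_r$. Test $Hu\le u$ at $x$ with the corresponding paraboloid and radius $r$. Test $Hu\ge u$ at $0$ with the function given by \eqref{eq:taylor} and radius $\rho<r$. Since $\delta u=-\delta v$, subtraction gives \eqref{eq:twopoint} for $v$, with an additional term $C\rho^{\alpha_1}$ on the right. We also have $\delta v(0,y)\ge v^+(y)+v^+(-y)-C|y|^\kappa$. Therefore
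\begin{equation}\label{eq:vplus}
\int_{B_{r_j}}v^+dm\le C(T_j+r_j^{\alpha_1}).
\end{equation}
Combining \eqref{eq:bn}, \eqref{eq:nsum}, \eqref{eq:vplus} and $b_j\le T_j$, we get
\begin{equation}\label{eq:hole2}
\sum_{i\ge j}b_i\le C(T_j+r_j^{\alpha_1})\qquad(j\ge0).
\end{equation}
By Lemma~\ref{lem:hole}, $|\nabla u(y)-\nabla u(x)|\le C|y-x|^{2s-1+\alpha}$ whenever $x\in\Omega$. If $x,y\in S$, this holds because $\nabla u=\nabla g$ on $S$. Finally, $u$ can now serve as its own test function in \eqref{eq:a}, so it solves \eqref{eq:hjb} pointwise.
\end{proof}

\section{Analysis of Blow-ups}\label{sec:blowup}

All kernels in this section are stable. Fix a universal $\gamma_0<\min(s,1-s)$ for which Theorems~\ref{q:harnack} and~\ref{q:ds} hold, and put
\[
\mu=s+\gamma_0/2<\min(1,2s).
\]
For $\xi\in L^1(m)$, the map $k\mapsto\int\xi k\,dm$ is continuous on the set of stable kernels. Consequently, if sets $\Kc_j$ shrink to a kernel $k$ and $\eps_j\to0$, inequalities $M_{\Kc_j}z_j\ge-\eps_j$ pass to the limit as $L_kz\ge0$.

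We first remove the convexity hypothesis from the classification theorem of \cite{CRS}.

\begin{theorem}\label{thm:liouville}
Let $k$ be a stable kernel. Let $W\in C^1(\R^d)$ satisfy $W\ge0$, $W(0)=0$ and $|\nabla W(x)|=O(|x|^\mu)$ at infinity. Suppose that $L_k\Delta_hW\ge0$ in $\{W(\cdot+h)>0\}$ for every $h\in\R^d$. Then $W(x)=K(x\cdot e-b)_+^{1+s}$ for some $K,b\ge0$ and some unit vector $e$.
\end{theorem}

\begin{proof}
Call $z$ \emph{subharmonic} if $L_kz\ge0$ in $\R^d$. It follows from the definition that $z^+$ is subharmonic whenever $L_kz\ge0$ in $\{z>0\}$. Hence $(\Delta_hW)^+$ is subharmonic. Passing to the limit in difference quotients, so is $(\partial_\xi W)^+$ for every $\xi\in\R^d$.

Fix $|h|\le1$ and let $Z=-\delta W(\cdot,h)$. This is the sum of $W-W(\cdot+h)$ and $W-W(\cdot-h)$, both of which are subsolutions in $\{W>0\}$. By Lemma~\ref{lem:distr}, so is $Z$. Since $\{Z>0\}\subset\{W>0\}$, the function $Z^+$ is subharmonic. Write
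\[
\delta W(x,h)=\int_0^1\Delta_h\big[(\partial_hW)^+-(\partial_{-h}W)^+\big](x-\theta h)\,d\theta .
\]
Let $P_t$ be the semigroup generated by $L_k$. We apply the first assertion of Lemma~\ref{lem:semigroup} to $Z^+$ and the second to $(\partial_{\pm h}W)^+$. This gives
\[
Z^+(x)\le\frac1T\int_T^{2T}P_t|Z|(x)\,dt\longrightarrow0\qquad(T\to\infty).
\]
Thus $W$ is convex.

Letting $h\to0$ in the hypothesis gives $L_k\partial_\xi W=0$ in $\{W>0\}$ for all $\xi$. If $W\not\equiv0$, move the origin to a point of $\partial\{W=0\}$ and apply Theorem~\ref{q:crs} to a multiple of $W$. The condition $W(0)=0$ gives $b\ge0$.
\end{proof}

\begin{proposition}\label{prop:flat}
There are universal constants $\eps_0,\rho_0\in(0,1)$ with the following property. Let $\Kc$ be a set of stable kernels with $\diam\Kc\le\eps_0$. Let $v\in C^1(\R^d)$ satisfy $v\ge0$, $0\in\partial\{v>0\}$,
\begin{equation}\label{eq:norm}
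\sup_{B_1}|\nabla v|=1,\qquad\sup_{B_R}|\nabla v|\le R^\mu\quad(R\ge1),
\end{equation}
and
\[
M_\Kc\Delta_hv\ge-\eps_0|h|\quad\text{in }B_{1/\eps_0}\cap\{v(\cdot+h)>0\}\qquad(|h|<1/\eps_0).
\]
Then, in $B_{\rho_0}$, the set $\{v>0\}$ is the region above a $C^{1,\gamma_0}$ graph. In that region $\nabla v=\dist(\cdot,\{v=0\})^s\,\Phi$, with $\|\Phi\|_{C^{\gamma_0}}\le C$.
\end{proposition}

\begin{proof}
We will choose $R\ge4$ large, then $\eta\le1/(8R)$ small, and then $\eps_0\le\eta$ small. Letting $h\to0$ gives
\begin{equation}\label{eq:lin}
M_*\partial_\xi v\ge-\eps_0|\xi|\quad\text{in }B_{1/\eps_0}\cap\{v>0\}\qquad(\xi\in\R^d).
\end{equation}

\textbf{Step 1.} Consider a sequence of pairs $(v,\Kc)$ that satisfy the hypotheses with $\eps_0\to0$. Along a subsequence the sets $\Kc$ shrink to a kernel, and by Proposition~\ref{prop:C1} the functions $v$ converge in $C^1_{\rm loc}$. The limit satisfies \eqref{eq:norm} and the hypotheses of Theorem~\ref{thm:liouville}. Hence, if $\eps_0$ is small, there is a function $W=K(x\cdot e-b)_+^{1+s}$ that satisfies \eqref{eq:norm} and
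\[
|\nabla v-\nabla W|\le\eta\quad\text{in }B_{1/\eta}.
\]
By \eqref{eq:norm}, $\partial_eW\ge1$ on $\{x\cdot e\ge1\}$.

\textbf{Step 2.} Let $\xi\cdot e=1$ and $|\xi|\le2$. We show that $z=-\partial_\xi v$ is nonpositive in $B_{2R}$. In $B_{1/\eta}$ we have $z\le2\eta$, and $z\le-1/2$ where $x\cdot e\ge1$. Outside this ball, $z\le2|x|^\mu$.

Suppose that $z(x_1)>0$ for some $x_1\in B_{2R}$. The maximum of $z-3\eta|\cdot-x_1|^2$ over $\overline B_2(x_1)$ is attained at a point $x\in B_1(x_1)$ with $z(x)>0$. Then $\nabla v(x)\ne0$, so $v(x)>0$. Testing \eqref{eq:lin} at $x$ with radius $1$ gives
\[
-2\eps_0\le C\eta+2\sup_k\int_{|y|\ge1}z(x+y)k(y)\,m(dy)\le C\eta+C\eta^{2s-\mu}-cR^{-2s},
\]
where the last term comes from $\{x\cdot e\ge1\}\cap(B_{8R}\setminus B_{4R})$. This is false for small $\eta$.

So $v$ is nondecreasing in $B_{2R}$ along every direction within an angle $\pi/3$ of $e$. It follows that, in $B_2$, the set $\{v>0\}$ is the region above a $1$-Lipschitz graph through the origin.

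\textbf{Step 3.} Let $\chi\in C_c(B_{2R};[0,1])$ equal $1$ on $B_R$. For a unit vector $e'\perp e$, put $z_1=\chi\,\partial_{e+e'}v$ and $z_2=\chi\,\partial_ev$. These functions are nonnegative and vanish on $\{v=0\}$. Their integrals against $(1+|x|^{d+2s})^{-1}dx$ lie between two universal constants that do not depend on $R$. By \eqref{eq:lin},
\[
M_*(t_1z_1+t_2z_2)\ge-C(\eps_0+R^{\mu-2s})(|t_1|+|t_2|)\quad\text{in }B_1\cap\{v>0\}.
\]
If $R$ is large, Theorem~\ref{q:harnack} applies after normalization. It shows that in $B_{1/2}\cap\{v>0\}$ we have $\partial_ev>0$, and that $\partial_{e'}v/\partial_ev$ has a universal $C^{\gamma_0}$ bound there. The level sets $\{v=t\}$ are therefore uniformly $C^{1,\gamma_0}$ graphs near the origin, and so is their limit as $t\downarrow0$. Theorem~\ref{q:ds}, rescaled and applied to the components of $\chi\nabla v$, gives the bound on $\Phi$.
\end{proof}

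The next lemma plays the same role away from the stopping boundary.

\begin{lemma}\label{lem:interior}
After decreasing $\eps_0$, the following holds for every set $\Kc$ of stable kernels with $\diam\Kc\le\eps_0$. There is no continuous $V:\R^d\to\R^d$ with $V(0)=0$, $\sup_{B_1}|V|=1$, $\sup_{B_R}|V|\le R^s$ for $R\ge1$, and $M_\Kc(\pm V_i)\ge-\eps_0$ in $B_{1/\eps_0}$ for all $i$.
\end{lemma}

\begin{proof}
Otherwise, Theorem~\ref{q:holder} and compactness give a stable kernel $k$ and a nonconstant $V$ with the same growth such that $L_kV=0$ in $\R^d$. By Lemma~\ref{lem:semigroup}, $V=P_tV$. For $|h|\le1$, \eqref{eq:heat} then gives $|\Delta_hV(x)|\le Ct^{-1/(2s)}P_t|V|(x)=O(t^{(s-1)/(2s)})$ as $t\to\infty$. So $V$ is constant, a contradiction.
\end{proof}

\section{Zero-sum Controller-Stopper Game}\label{sec:zs}

\subsection{The value function}
For a classical solution $u$, the map $x\mapsto\delta u(x,\cdot)\in L^1(m)$ is bounded and uniformly continuous. The functions $L_au+f(\cdot,a)$ are therefore uniformly bounded and have a common modulus of continuity. We say that $a$ is \emph{$\eta$-optimal at $x$} if $|L_au(x)+f(x,a)-Hu(x)|\le\eta$.

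\begin{theorem}\label{thm:classical}
Under Assumption~\ref{as:data}, $u_\zs$ is the unique classical solution of \eqref{eq:hjb}. For a universal $\alpha>0$,
\[
\|u_\zs\|_{C_b^{\max(1,2s)+\alpha}}\le CA_0 .
\]
In particular, $\nabla u_\zs=\nabla g$ on the stopping region $S$. Moreover, $u_\zs(x)=\sup_\tau\inf_\nu J(\nu,\tau)$, and this supremum is attained at $\tau^*=\inf\{t\ge0:X_t\in S\}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:global} provides a classical solution with the stated bound. Now let $u$ be any classical solution. By mollification, under every control the process
\begin{equation}\label{eq:mart}
e^{-t}u(X_t)+\int_0^te^{-r}(u-L_{\nu_r}u)(X_r)\,dr
\end{equation}
is a bounded martingale. In $\Omega$ we have $u-L_au\le f(\cdot,a)$ for all $a$. Also $X_{\tau^*}\in S$ on $\{\tau^*<\infty\}$. Hence $J(\nu,\tau^*)\ge u(x)$ for all $\nu\in\Uc_x$.

Given $\eta>0$, choose $\rho>0$ and a Borel map $\hat a:\R^d\to U$ with countably many values such that $\hat a(y)$ is $\eta$-optimal throughout $B_\rho(y)$. For $h>0$, concatenating L\'evy processes gives a control with $\nu_t=\hat a(X_{nh})$ for $nh\le t<(n+1)h$. For such $t$ we have $\mathbb P(|X_t-X_{nh}|\ge\rho)\le C\rho^{-2s}h$. Since $Hu\le u$ and $g\le u$, the martingale \eqref{eq:mart} yields $\sup_\tau J(\nu,\tau)\le u(x)+2\eta$ when $h$ is small. Thus
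\[
\inf_\nu\sup_\tau J(\nu,\tau)\le u(x)\le\inf_\nu J(\nu,\tau^*)\le\sup_\tau\inf_\nu J(\nu,\tau),
\]
and all four quantities are equal.
\end{proof}

\subsection{The stopping boundary}
In this subsection $u=u_\zs$ and all kernels $k_a$ are stable. We measure how far the controller's optimal kernel is from being unique by
\[
\varpi(x)=\inf_{\eta>0}\diam\Kc_\eta(x),\qquad\Kc_\eta(x)=\{k_a:a\text{ is }\eta\text{-optimal at }x\}.
\]

\begin{theorem}\label{thm:boundary}
Suppose that Assumption~\ref{as:data} holds and that every $k_a$ is stable. There are universal constants $\eps_0,\gamma>0$ such that the set $\Oc=\{\varpi<\eps_0\}$ is open and has the following properties.
\begin{enumerate}
\item $u\in C^{1+s}_{\rm loc}(\Oc)$.
\item For each $x\in\Gamma\cap\Oc$ there are $c(x)\ge0$ and a unit vector $n(x)$ such that, as $y\to x$,
\begin{equation}\label{eq:expansion}
(u-g)(y)=c(x)\big((y-x)\cdot n(x)\big)_+^{1+s}+O\big(|y-x|^{1+s+\gamma}\big).
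\end{equation}
\item The set $\{x\in\Gamma\cap\Oc:c(x)>0\}$ is relatively open in $\Gamma$. Near each of its points, $\Omega$ is the region on one side of a $C^{1,\gamma}$ hypersurface.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\eps_0$, $\gamma_0$ and $\mu$ from Section~\ref{sec:blowup}, and let $\gamma=s\gamma_0/2$. Fix $x_0\in\Oc$, and choose $\eta$ so that $\Kc=\Kc_\eta(x_0)$ has diameter less than $\eps_0$. By equicontinuity, there is $\rho\in(0,1)$ such that $\Kc_{\eta/2}(x)\subset\Kc$ for all $x\in B_{4\rho}(x_0)$. In particular, $\Oc$ is open. The subtraction in the proof of Lemma~\ref{lem:exist} uses only controls that are nearly optimal at $x$, and it can now be carried out for $u$ itself. With $C_0=CA_0$, it gives
\begin{equation}\label{eq:local}
M_\Kc\Delta_hw(x)\ge-C_0|h|\qquad\text{if }x,x+h\in B_{4\rho}(x_0)\text{ and }x+h\in\Omega .
\end{equation}
Put $r_0=\eps_0\rho$, and fix $N>C_0/\eps_0$ with $Nr_0^\mu\ge\|\nabla w\|_\infty$.

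\textbf{Step 1.} Let $x\in\Gamma\cap B_{2\rho}(x_0)$ and $G_x(t)=\sup_{B_t(x)}|\nabla w|$. We prove (2) and (3) at $x$, together with the bound
\begin{equation}\label{eq:optgrowth}
G_x(t)\le CNt^s\qquad(t>0).
\end{equation}
If $G_x(t)\le Nt^\mu$ for all $t$, then \eqref{eq:optgrowth} holds because $G_x\le N$, and \eqref{eq:expansion} holds with $c(x)=0$.

Otherwise let $r=\sup\{t:G_x(t)>Nt^\mu\}$. Then $r\le r_0$ and $G_x(r)=Nr^\mu$. By \eqref{eq:local}, the function $v=w(x+r\,\cdot)/(Nr^{1+\mu})$ satisfies the hypotheses of Proposition~\ref{prop:flat}. Hence $G_x(t)\le CNr^\mu(t/r)^s$ for $t\le r$. For $t\ge r$ we have $G_x(t)\le N\min(t^\mu,1)$. This proves \eqref{eq:optgrowth}.

The proposition also shows that $\Omega$ is a $C^{1,\gamma_0}$ domain near $x$, and that $\nabla w=\dist(\cdot,S)^s\Phi$ there, with $\Phi$ of class $C^{\gamma_0}$ up to $\Gamma$. Let $n$ be the inner unit normal at $x$. Then $\dist(x+y,S)=(y\cdot n)_++O(|y|^{1+\gamma_0})$, and so
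\[
\nabla w(x+y)=\Phi(x)(y\cdot n)_+^s+O(|y|^{s+s\gamma_0}).
\]
The leading term is the gradient of the nonnegative function $\lim_{t\downarrow0}t^{-1-s}w(x+t\,\cdot)$, which vanishes on $\{y\cdot n\le0\}$. Therefore $\Phi(x)=(1+s)c(x)n$ with $c(x)\ge0$, and integration gives \eqref{eq:expansion}. The same computation applies at nearby points of $\Gamma$. Since $\Phi$ is continuous, (3) follows.

\textbf{Step 2.} For $x\in\Omega\cap B_\rho(x_0)$, let $O_x(t)=\sup_{B_t(x)}|\nabla w-\nabla w(x)|$. We claim that $O_x(t)\le N't^s$ for all $t$, with a constant $N'$ independent of $x$. If not, let $r=\sup\{t:O_x(t)>N't^s\}$. Then $O_x(r)=N'r^s$, and $r\le r_0$ if $N'$ is large.

If $\dist(x,S)\le r/\eps_0$, apply \eqref{eq:optgrowth} at a nearest point of $S$. This gives $O_x(r)\le CN(r/\eps_0)^s$, which is impossible for large $N'$. If $\dist(x,S)>r/\eps_0$, let $h\to0$ in \eqref{eq:local}. Then, for $N'\ge N$, the function
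\[
V=\frac{\nabla w(x+r\,\cdot)-\nabla w(x)}{N'r^s}
\]
contradicts Lemma~\ref{lem:interior}. This proves the claim. Since $\nabla w=0$ on $S$, (1) follows.
\end{proof}

\begin{corollary}\label{cor:unique}
In addition to the hypotheses of Theorem~\ref{thm:boundary}, let $U$ be a compact metric space, let $a\mapsto k_a$ be weak-$*$ continuous, and let each $f(x,\cdot)$ be lower semicontinuous. Suppose that $a\mapsto L_au(x)+f(x,a)$ has a unique minimizer $a^*(x)$ for every $x\in\overline\Omega$. Then $u\in C^{1+s}_{\rm loc}(\R^d)$, and (2) and (3) hold on all of $\Gamma$. If the minimizer is unique for every $x\in\R^d$, then $a^*$ is continuous, and the game has a saddle point of the form $(\nu,\tau^*)$ with $\nu_t=a^*(X_t)$.
\end{corollary}

\begin{proof}
Suppose that the minimizer is unique at $x$, that $x_j\to x$, and that $a_j$ is $\eta_j$-optimal at $x_j$ with $\eta_j\to0$. By compactness and lower semicontinuity, $a_j\to a^*(x)$. Hence $\varpi=0$ on $\overline\Omega$, while $u=g$ elsewhere. This proves the first assertion and the continuity of $a^*$. The martingale problem for $\vp\mapsto L_{a^*(\cdot)}\vp$ then has bounded continuous coefficients, so it has a solution from every starting point \cite[Theorem 2.2]{St}. Under this control, \eqref{eq:mart} gives $J(\nu,\tau)\le u(x)$ for all $\tau$.
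\end{proof}

\begin{remark}
In two natural cases, uniqueness can be read off from the data.
\begin{enumerate}
\item $U$ is a weak-$*$ closed convex set of stable kernels, $k_a=a$, and each $f(x,\cdot)$ is strictly convex and lower semicontinuous. An example is the entropic cost $f(x,a)=f_0(x)+\int_{\mathbb S^{d-1}}(a\log a-a+1)$. The minimizer is then unique everywhere.
\item There is no running cost, $g>0$, and $U$ is a closed Euclidean ball in a finite-dimensional space of functions on $\mathbb S^{d-1}$, consisting of stable kernels. For $x\in\overline\Omega$ the linear functional $a\mapsto L_au(x)$ has minimum $u(x)>0$ over $U$. It is therefore nonzero, and its minimizer is unique.
\end{enumerate}
\end{remark}

\subsection{The controller can destroy the exponent $1+s$}

\begin{theorem}\label{thm:example}
Let $d=1$, $0<s\le1/6$ and $1<\kappa<1+s$. There are $\Lambda>\lambda=1$, a family of (non-stable) kernels $k_a$, and costs $f$ satisfying Assumption~\ref{as:data} with $g=0$, such that
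\[
u_\zs(0)=0\qquad\text{and}\qquad0<\limsup_{x\to0}|x|^{-\kappa}u_\zs(x)<\infty .
\]
In particular, for these $d$ and $s$, the exponent $\alpha$ in Theorem~\ref{thm:classical} cannot be chosen independently of $\Lambda/\lambda$.
\end{theorem}

The value will be a sum of narrow bumps that accumulate at the origin. The controller sustains each bump by jumping onto the slopes of the next larger one.

\begin{proof}
In this proof $C$ and $c$ depend only on $s$ and $\kappa$, and $\eps>0$ is sufficiently small. Let $\Dc$ be the operator with kernel $k\equiv1$.

\textbf{Step 1 (the profile).} Let $\chi_0\in C_c^\infty((-1,1);[0,1])$ be even, nonincreasing on $[0,\infty)$ and equal to $1$ on $[-\frac12,\frac12]$. Fix $R\ge4$ so large that $\bar\phi=2\chi_0(\cdot/R)$ satisfies $|\Dc\bar\phi|\le1$. Choose an even $\psi\in C_b^2$ with $\psi(\xi)=\xi^2-1$ on $[-R,R]$ and $1\le\psi(\xi)\le\min(\xi^2-1,R^2)$ elsewhere.

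Apply Theorem~\ref{thm:classical} with the single operator $\Dc$, cost $-\psi$ and reward $0$. We get an even function $\phi\ge0$ in $C_b^{1+\alpha}$ such that
\[
\Dc\phi-\phi\le\psi,\qquad\text{with equality on }\{\phi>0\}.
\]
Since $\Dc\bar\phi-\bar\phi\le\psi$, the martingale \eqref{eq:mart} for $\bar\phi$ shows that $\phi\le\bar\phi$. So $\phi$ is supported in $[-R,R]$. Also $\phi(0)>0$, since otherwise $0\le\Dc\phi(0)\le-1$.

\textbf{Step 2 (the bumps).} For $j\ge-1$, put
\[
\ell_j=\eps^j,\qquad\omega_j=\eps^{j+2},\qquad q_j=\omega_j^{-2s},\qquad E_j=q_j\ell_j^\kappa,\qquad w_j(x)=\ell_j^\kappa\,\phi\Big(\frac{x-\ell_j}{\omega_j}\Big).
\]
The sequence $E_j$ decreases. The function $w_j$ is supported in $I_j=\{|x-\ell_j|\le R\omega_j\}$, and these intervals are disjoint. The sum $w=\sum_{j\ge0}w_j$ belongs to $C_b^{\min(1+\alpha,\kappa)}$ and has the required behavior at $0$. By Theorem~\ref{thm:classical}, it suffices to find controls for which $w$ solves \eqref{eq:hjb}.

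For $j\ge0$, consider the window $V_j=\{\ell_j/2\le|x|\le\ell_{j-1}/2\}$, with the variable $\xi=(x-\ell_j)/\omega_j$. Define $e_j$ on $V_j$ by
\begin{equation}\label{eq:ej}
\Dc w(x)-\Dc w(0)=E_j\big(\Dc\phi(\xi)+e_j(\xi)\big).
\end{equation}
We claim that $|e_j|+|e_j'|+|e_j''|\le C\eps$. If $|x-\ell_l|\ge\ell_l/4$ and $n\le2$, then
\[
|(\Dc w_l)^{(n)}(x)|\le C\eps^2\ell_l^{1+\kappa}|x-\ell_l|^{-1-2s-n}.
\]
Since $0<\kappa-2s<1$, this gives, for $x\in V_j$,
\[
\sum_{l<j}|\Dc w_l(x)-\Dc w_l(0)|\le C\eps^2\ell_{j-1}^{\kappa-2s}\le C\eps E_j,\qquad\sum_{l>j}\Dc w_l(x)+\sum_{l\ge j}\Dc w_l(0)\le C\eps^2E_j .
\]
It also gives $\omega_j^n\sum_{l\ne j}|(\Dc w_l)^{(n)}(x)|\le C\eps^2E_j$ for $n=1,2$. The claim follows.

\textbf{Step 3 (the controls).} Take a level $l\ge0$, a point $x_*\in\{0,\ell_l\}$, and a smooth function $h\ge0$ supported in $[-4R,4R]$. Let $\pi(l,x_*,h)$ be the image of the measure $q_lh(t)\,dt$ under $t\mapsto\ell_{l-1}-x_*-\omega_{l-1}t$. Jumps drawn from this measure carry a neighborhood of $x_*$ to the bump $w_{l-1}$. They produce the \emph{source}
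\begin{equation}\label{eq:source}
\int w_{l-1}(x+y)\,\pi(l,x_*,h)(dy)=\eps^{-\kappa}E_l\,(h*\phi)\Big(\frac{x-x_*}{\ell_{l+1}}\Big).
\end{equation}

Let $\chi=\chi_0(\cdot/(4R))$, $\bar p=2R+2$ and $U=\{0,1,2,\dots\}\times[-\bar p,\bar p]$. For $a=(j,p)$, set
\[
\pi_a=\pi(j,\ell_j,h_p)+\sum_{0\le i<j}\pi(i,\ell_i,\chi)+\pi(j,0,\theta_a\chi),\qquad h_p(t)=\frac{\eps^{\kappa-1}(4R\bar p+pt)\chi(t)}{\int\phi}.
\]
Here $\theta_a$ is determined by $1+2\pi_a(\R)=q_j$. The first two terms have total mass at most $C(\eps^{\kappa-1}+\eps^{2s})q_j$, and $1\le\eps^{4s}q_j$. Hence $c\le\theta_a\le C$. Define
\[
L_a\vp(x)=\Dc\vp(x)+\int\delta\vp(x,y)\,\pi_a(dy).
\]
The part of $\pi_a$ of level $l$ lives on $\{|y/\ell_{l-1}-1|\le2\eps\}$. It has mass at most $Cq_l$ and density at most $Cq_l/\omega_{l-1}$. So the kernel of $L_a$ lies between $1$ and $\Lambda:=1+C\eps^{-2-6s}$.

The bump $w_{-1}$ is not part of $w$, so we put the sources of level $0$ into the cost. Let $\sigma_a$ be the sum of the functions \eqref{eq:source} over the terms of $\pi_a$ of level $0$, and define
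\[
f(x,a)=\sigma_a(x)-\Dc w(0)-E_j\Big(\frac{4R\bar p}\eps+c_a\Big)-A\zeta(x),\qquad c_a=\min_{|\xi|\le R}\big[\psi(\xi)+e_j(\xi)+p\xi\big].
\]
Here $A$ is a large constant, and $\zeta$ is a smooth function with values in $[0,1]$ that vanishes on $[-2,2]$ and equals $1$ outside $[-3,3]$. We have $|c_a|\le C$, and Assumption~\ref{as:data} holds. With $Q_a=L_aw+f(\cdot,a)-w$, it remains to prove that
\[
\inf_aQ_a\le0\ \text{ on }\R,\qquad Q_a\ge0\ \text{ on }\{w>0\}\text{ for every }a .
\]

\textbf{Step 4 (the control $(j,p)$ in its own window).} Let $x\in V_j$, and let $y$ be a jump of level $l\le j$. Then $x-y<0$, and $x+y$ can meet only the bump $w_{l-1}$. The source \eqref{eq:source} vanishes unless $|x-x_*|\le5R\ell_{l+1}$. So only the first term of $\pi_a$ produces a source in $V_j$. Using \eqref{eq:ej} and $1+2\pi_a(\R)=q_j$, we obtain
\begin{equation}\label{eq:Q}
\frac{Q_a(x)}{E_j}\le\psi(\xi)+e_j(\xi)+\Sigma_p(\xi)-c_a,\qquad\Sigma_p(\xi):=\eps^{-\kappa}(h_p*\phi)(\eps\xi)-\frac{4R\bar p}\eps,
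\end{equation}
with equality where $w>0$. Because $\phi$ is even, $\Sigma_p(\xi)=p\xi$ for $|\xi|\le R/\eps$. The choice of $c_a$ therefore gives $Q_a\ge0$ on $I_j\cap\{w>0\}$.

Next we choose $p$ so that $Q_a(x)\le0$.
\begin{itemize}
\item If $|\xi|\le R$, take $p=-2\xi-e_j'(\xi)$. Since $\psi+e_j$ is convex on $[-R,R]$, the minimum defining $c_a$ is attained at $\xi$.
\item If $R<\xi\le R/\eps$, take $p=-\bar p$. The minimum is then attained at $R$, and we use $\psi(\xi)-\psi(R)\le(2R+1)(\xi-R)$ and $|e_j'|\le1$.
\item If $\xi>R/\eps$, again take $p=-\bar p$. Since $h_p$ is nonincreasing on $[0,\infty)$, we have $\Sigma_p(\xi)\le-R\bar p/\eps$. The other terms in \eqref{eq:Q} are at most $C$.
\end{itemize}
The case $\xi<-R$ is symmetric. The windows cover $[-3,3]\setminus\{0\}$, and $\inf_aQ_a$ is continuous. Hence $\inf_aQ_a\le0$ on $[-3,3]$. Outside this interval the same holds once $A$ is large.

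\textbf{Step 5 (the control $(j,p)$ on the other bumps).} Let $x\in I_i$ with $i\ge0$ and $i\ne j$. By \eqref{eq:ej}, $\Dc w(x)-\Dc w(0)\ge-CE_i$.

If $i>j$, then $0\le x\le2\ell_{j+1}$. The last term of $\pi_a$ produces a source of size at least $c\eps^{-\kappa}E_j$ at $x$, while $q_jw(x)\le CE_j$. Thus $Q_a(x)\ge E_j(c\eps^{-\kappa}-C\eps^{-1})>0$.

If $i<j$, the term $\pi(i,\ell_i,\chi)$ produces a source of size at least $c\eps^{-\kappa}E_i$. Among the bumps, only $w_i$ can contribute negatively to $\int\delta w(x,y)\pi_a(dy)$. Since $|\delta w_i(x,y)|\le C\ell_i^\kappa\min(1,|y|/\omega_i)$, the size of its contribution is at most
\[
C\ell_i^\kappa\sum_{l\ge0}q_l\min(1,\eps^{\,l-i-3})\le C\ell_i^\kappa q_{i+3}=C\eps^{-6s}E_i .
\]
Thus $Q_a(x)\ge E_i(c\eps^{-\kappa}-C\eps^{-6s}-C\eps^{-1})$, which is positive because $6s\le1<\kappa$.
\end{proof}

\begin{remark}
For stable kernels, at points of $\Gamma\setminus\Oc$ we obtain only the regularity in Theorem~\ref{thm:classical}. The example uses non-stable kernels, so it does not decide whether \eqref{eq:expansion} can fail at such points.
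\end{remark}

\section{Cooperative Controller-Stopper Game}\label{sec:co}

We now take $H\vp=\sup_a[L_a\vp+f(\cdot,a)]$, and we define $\eta$-optimality and $\varpi$ with this Hamiltonian.

\begin{theorem}\label{thm:co}
Under Assumption~\ref{as:data}, $u_\co$ is the unique classical solution of \eqref{eq:hjb}, and it satisfies the estimate in Theorem~\ref{thm:classical}. If every $k_a$ is stable, the conclusions of Theorem~\ref{thm:boundary} hold for $u=u_\co$ in $\Oc=\{\varpi<\eps_0\}$.
\end{theorem}

\begin{proof}
We again assume $A_0\le1$, and we go through the places where the infimum was used.

\textbf{Step 1.} In Lemma~\ref{lem:exist}, choose $a$ nearly optimal at the point that lies in the continuation region. This gives \eqref{eq:a} and \eqref{eq:b}, which are all that Propositions~\ref{prop:C1} and~\ref{prop:growth} require. In place of \eqref{eq:c}, the function $z=-\delta u(\cdot,h)$ satisfies $Mz\ge z-C|h|^2$ in $\Omega$. On $S$ we have $z\le-\delta g(\cdot,h)\le C|h|^2$. As in Step 1 of Proposition~\ref{prop:global}, it follows that $\delta w(\cdot,h)\ge-C|h|^2$ everywhere.

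\textbf{Step 2.} Let $0\in\Omega$, and use \eqref{eq:seq} with $v(x)=w(x)-w(0)-\nabla w(0)\cdot x$. Semiconvexity gives \eqref{eq:bn}. Let $j_0$ be the first index $j\ge0$ with $B_{r_j}\subset\Omega$. For $j\ge j_0$, the maximum point of $v-N|\cdot|^2$ lies in $\Omega$. We test $Hu\ge u$ at that point and $Hu\le u$ at $0$. This gives \eqref{eq:vplus}, and hence \eqref{eq:hole2}, for $j\ge j_0$.

For $i\le j_0$, Proposition~\ref{prop:growth} and the bound on $\nabla w$ give $b_i\le Cr_i^{\alpha_1}$. Then $T_{j_0}\le Cr_{j_0}^{\alpha_1}$, so \eqref{eq:hole2} also holds for $0\le j<j_0$. Lemma~\ref{lem:hole} now yields the conclusion of Proposition~\ref{prop:global}.

\textbf{Step 3.} For any classical solution $u$, the martingale \eqref{eq:mart} gives $J(\nu,\tau)\le u(x)$ for all $\nu$ and $\tau$. The piecewise constant controls in the proof of Theorem~\ref{thm:classical} give $J(\nu,\tau^*)\ge u(x)-2\eta$. Hence $u=u_\co$. Finally, \eqref{eq:local} follows by using controls that are nearly optimal at $x+h$. The rest of the proof of Theorem~\ref{thm:boundary} uses the equation only through \eqref{eq:local}.
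\end{proof}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:hole}
Let $K\ge1$ and $\sigma\in(0,1]$. Let $(b_j)_{j\in\mathbb Z}$ be nonnegative with $b_j\le K$ for $j\le0$, and put $T_j=\sum_{i\le j}2^{i-j}b_i$. Suppose that
\[
\sum_{i\ge j}b_i\le K(T_j+2^{-j\sigma})\qquad(j\ge0).
\]
Then $b_j\le C2^{-j\alpha}$ for $j\ge0$, where $C,\alpha>0$ depend only on $K$ and $\sigma$.
\end{lemma}

\begin{proof}
The case $j=0$ gives $\sum_{i\ge0}b_i\le3K^2$. Let $0<\alpha\le\sigma/2$ and $\Sigma=\sum_{i=0}^J2^{i\alpha}b_i$. Multiply the hypothesis by $2^{j\alpha}$, sum over $0\le j\le J$, and exchange the order of summation. This gives
\[
\frac{\Sigma-3K^2}{2^\alpha-1}\le4K\Sigma+C .
\]
If $2^\alpha-1\le1/(8K)$, then $\Sigma$ is bounded independently of $J$.
\end{proof}

In the next two lemmas $k$ is a stable kernel, and $z$ is a continuous function with $|z(x)|=O(|x|^\mu)$ at infinity, where $\mu<\min(1,2s)$. The first lemma is standard.

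\begin{lemma}\label{lem:distr}
The inequality $L_kz\ge0$ holds in an open set $O$ in the viscosity sense if and only if it holds in the sense of distributions. In particular, a sum of subsolutions is a subsolution.
\end{lemma}

\begin{proof}
The mollifications of a distributional subsolution are classical subsolutions on compact subsets of $O$, so their limit is a viscosity subsolution.

Conversely, let $z^\eps(x)=\sup_y\{z(x+y)-|y|^2/\eps\}$. These functions are semiconvex and converge to $z$ locally uniformly, with a common growth bound. For small $\eps$ they are viscosity subsolutions near any given compact subset of $O$. There $L_kz^\eps\ge0$ at every point of twice differentiability, hence almost everywhere. On that compact set, the negative part of $\delta z^\eps(x,\cdot)$ is bounded by a fixed function in $L^1(m)$. Fubini's theorem therefore gives $\int z^\eps L_k\vp=\int\vp L_kz^\eps\ge0$ for every nonnegative $\vp\in C_c^\infty(O)$ and small $\eps$. Now let $\eps\to0$.
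\end{proof}

Let $P_t$ be the convolution semigroup generated by $L_k$, and let $p_t$ be its density. At time $1$, the isotropic $2s$-stable density in $\R^d$ is comparable to $(1+|x|)^{-d-2s}$ \cite{BG}. By subordination, its gradient is $-2\pi x$ times the corresponding density in $\R^{d+2}$ at the same radius, as in \cite{BJ}. So its logarithmic gradient is bounded. Writing $k=\lambda+(k-\lambda)$, we see that $p_t$ is the convolution of an isotropic density with a probability measure. By scaling, $|\nabla p_t|\le Ct^{-1/(2s)}p_t$. Consequently
\begin{equation}\label{eq:heat}
|\Delta_hP_tz|\le Ct^{-1/(2s)}P_t|z|\qquad(t\ge1,\ |h|\le1).
\end{equation}
Scaling also gives $P_t|z|(x)=O(t^{\mu/(2s)})$ as $t\to\infty$, locally uniformly in $x$.

\begin{lemma}\label{lem:semigroup}
If $L_kz\ge0$ in $\R^d$, then $z\le P_tz$ for all $t>0$. If in addition $z\ge0$, then for $|h|\le1$,
\[
\lim_{T\to\infty}\frac1T\int_T^{2T}P_t|\Delta_hz|\,dt=0\quad\text{locally uniformly.}
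\]
\end{lemma}

\begin{proof}
First replace $z$ by a mollification. By Lemma~\ref{lem:distr}, $q=L_kz$ is then a nonnegative function with the same growth as $z$. Dynkin's formula reads
\[
z=P_Tz-\int_0^TP_rq\,dr .
\]
This proves the first assertion, and it shows that $P_tz$ increases with $t$.

Now let $z\ge0$ and $t\ge T\ge2$. We have $P_t|\Delta_hP_rq|\le C(1+r)^{-1/(2s)}P_{t+r}q$. For $r\ge1$ this is \eqref{eq:heat}. For $r<1$, bound the left side by $P_{t+r}q(\cdot+h)+P_{t+r}q$ and use \eqref{eq:heat} at time $t+r$. Moreover, $\int_T^{2T}P_{t+r}q\,dt\le P_{3T}z$ for $r\le T$. Applying $\Delta_h$ to Dynkin's formula, we conclude that
\[
\frac1T\int_T^{2T}P_t|\Delta_hz|\,dt\le C\Big(T^{-1/(2s)}+\frac1T\int_0^T(1+r)^{-1/(2s)}dr\Big)P_{3T}z .
\]
This inequality survives when the mollification is removed. Its right side is $O\big(T^{(\mu-\min(1,2s))/(2s)}\log T\big)$, which tends to zero.
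\end{proof}

\section{Quoted Regularity Results}

\begin{theorem}[{\cite[Theorem 12.1]{CS09}}]\label{q:holder}
There is a universal $\beta_0>0$ such that every bounded continuous $z$ with $M(\pm z)\ge-A$ in $B_1$ satisfies $\|z\|_{C^{\beta_0}(B_{1/2})}\le C(\|z\|_\infty+A)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 4.1]{CRS}}]\label{q:crs}
Let $k$ be a stable kernel and $s<\mu<\min(1,2s)$. Let $W\in C^1(\R^d)$ be convex and nonnegative, with $0\in\partial\{W=0\}$ and $\sup_{B_R}|\nabla W|\le R^\mu$ for $R\ge1$. Suppose that $L_k\nabla W=0$ and $L_k(W-W(\cdot-h))\ge0$ in $\{W>0\}$ for all $h$. Then $W=K(x\cdot e)_+^{1+s}$ for some $K>0$ and some unit vector $e$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.3, with Lemmas 4.5 and 4.7]{RS19}}]\label{q:harnack}
There are universal $\eta_0,\gamma_1>0$ with the following property. Let $O$ be the region above a $1$-Lipschitz graph through the origin. Let $z_1,z_2\ge0$ be continuous on $\R^d$, vanish in $B_1\setminus O$, and satisfy $\int z_i(x)(1+|x|^{d+2s})^{-1}dx=1$. Suppose that
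\[
M(t_1z_1+t_2z_2)\ge-\eta_0(|t_1|+|t_2|)\quad\text{in }B_1\cap O\qquad(t_1,t_2\in\R).
\]
Then $z_2>0$ in $B_{1/2}\cap O$, and $\|z_1/z_2\|_{C^{\gamma_0}(B_{1/2}\cap O)}\le C$ for $0<\gamma_0\le\gamma_1$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.5]{RS17}}]\label{q:ds}
There is a universal $\gamma_2>0$ with the following property. Let $0<\gamma_0<\gamma_2$, and let $O$ be the region above a $C^{1,\gamma_0}$ graph through the origin. Let $z$ be bounded and continuous, with $z=0$ in $B_1\setminus O$ and $M_*(\pm z)\ge-A$ in $B_1\cap O$. Then
\[
\|z/\dist(\cdot,\partial O)^s\|_{C^{\gamma_0}(B_{1/2}\cap O)}\le C(\|z\|_\infty+A),
\]
where $C$ also depends on $\gamma_0$ and on the $C^{1,\gamma_0}$ norm of the graph.
\end{theorem}

\end{document}
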